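\documentclass[a4paper, 12pt, reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Ass}{Assumption}[section]

\newcommand{\La}{\Lambda}
\newcommand{\ga}{\gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sF}{\mathsf{F}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Sup}{Sup}

\begin{document}
\title[Entropy production on $d$-dim. lattice]
{On the entropy production of the Kac walk and energy exchange models on $d$-dimensional lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the decay of relative entropy for the Kac walk on the cube $\{1,\dots,N\}^d$, in which each pair of nearest neighbors collides at rate one. Sasada showed that the spectral gap is of order $N^{-2}$ in every dimension. We show that the entropy production (modified logarithmic Sobolev) constant is of order $N^{-2}$ for $d=1,2$ and of order $N^{-d}$ for $d\ge 3$. For uniform collision angles, $d\ge3$ and all sufficiently large $N$, it is exactly $d/(N^d-1)$, and the same number is the best constant in the factorization of entropy over bonds. The proof uses an inequality of Moser--Trudinger type for the random energy profile and a version of Rothaus' lemma for entropy factorization which preserves the leading constant. The results extend to energy exchange models given by simple averages with respect to a Gamma distribution, including the Kipnis--Marchioro--Presutti model.
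\end{abstract}

\maketitle

\section{Introduction}

For a conservative dynamics in a cube of linear size $N$, one expects both the variance and the relative entropy to relax on the time scale $N^2$ of the hydrodynamic limit. For the entropy, results of this kind go back to Lu and Yau \cite{LY}. In the case of continuous spins they usually require a single site potential which is uniformly convex up to a bounded perturbation (cf. \cite{MO}). This excludes the models of heat conduction in which the conserved energy has a Gamma distribution.

For those models the variance is by now well understood. Building on Caputo \cite{Ca}, Sasada \cite{S} compared binary collision processes on the lattice with those on the complete graph, and obtained a spectral gap of order $N^{-2}$ in every dimension. Sharp results on the gap for arbitrary graphs were later given in \cite{KQS, CQS}. In this paper we ask whether the entropy of these lattice processes also decays at the rate $N^{-2}$. The answer depends on the dimension. It is positive for $d\le2$. It is negative for $d\ge3$, and in that case we find the exact rate for large $N$.

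We begin with the Kac walk \cite{K}. Let $\nu=\nu_{n,\omega}$ be the uniform probability measure on the sphere $\{\eta\in\R^n;\ \sum_i\eta_i^2=\omega\}$, and let $R^{ij}_\theta$ be the rotation by the angle $\theta$ of the coordinates $(\eta_i,\eta_j)$. The generator is
\[
\cL^*f=\frac1n\sum_{i<j}(E_{\{i,j\}}f-f),\qquad
E_{\{i,j\}}f(\eta)=\frac1{2\pi}\int_{-\pi}^{\pi}f(R^{ij}_\theta\eta)\,d\theta .
\]
More generally, for a set $Q$ of indices, $E_Q$ denotes the conditional expectation given $\{\eta_k;\ k\notin Q\}$. For bounded $f\ge0$, set
\[
\Ent f=\nu\Big(f\log\frac f{\nu(f)}\Big),\qquad
\Ent_Qf=\nu\Big(f\log\frac f{E_Qf}\Big).
\]
The entropy production constant is
\begin{equation}\label{eq:alpha}
\alpha^*(n):=\inf\frac{\nu\big((-\cL^*f)\log f\big)}{\Ent f},
\end{equation}
where $f$ runs over the nonconstant functions bounded away from $0$ and $\infty$. It is the largest $\alpha$ such that $\Ent(e^{s\cL^*}f)\le e^{-\alpha s}\Ent f$ for all $s\ge0$ and all bounded $f\ge0$. By scaling, none of the constants in this section depends on $\omega$.

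Villani \cite{V} proved a lower bound of order $1/n$ on $\alpha^*(n)$. After the upper bounds of \cite{CCLLV, E}, the exact value was determined by Gao, Wang and Xia \cite{GWX}. In our normalization it reads as follows.

\begin{theorem}[Villani; Gao, Wang and Xia]
For $n\ge2$, $\alpha^*(n)=1/n$.
\end{theorem}

The lower bound also follows from the inequality $\Ent f\le\sum_{i<j}\Ent_{\{i,j\}}f$ of \cite{BCLM}; see \cite[Section 1.4]{CS}. When the pairs carry weights, the constant given there is the smallest weight. It therefore vanishes as soon as some pair does not collide.

Now let $\La_N=\{1,\dots,N\}^d$ and $\nu=\nu_{|\La_N|,\omega}$. A bond is a pair $b=\{x,y\}\subset\La_N$ with $\|x-y\|=\sum_i|x_i-y_i|=1$. The local version of the Kac walk is generated by
\[
\cL^{*,loc}f=\sum_b(E_bf-f).
\]
By \cite[Theorem 1.2]{S}, for all $f\in L^2(\nu)$,
\begin{equation}\label{eq:gap}
\Var f\le\tau\sum_b\nu\big((f-E_bf)^2\big),\qquad \tau=384\,dN^2 .
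\end{equation}
We define $\alpha^{*,loc}(N)$ by \eqref{eq:alpha} with $\cL^{*,loc}$ in place of $\cL^*$. We also define the factorization constant $\beta(N)$ as the largest $\beta$ such that
\[
\beta\,\Ent f\le\D(f):=\sum_b\Ent_bf
\]
for all bounded $f\ge0$. Since $E_b\log f\le\log E_bf$, we have $\beta(N)\le\alpha^{*,loc}(N)$.

The comparison with the complete graph in \cite{S} costs a factor $N^2$. An entropic analogue of it would thus give only the order $N^{-d-2}$. Our first result identifies the correct order.

\begin{theorem}\label{thm:order}
For each $d\ge1$ there is $c=c(d)>0$ such that, for all $N\ge2$,
\[
\frac{c}{N^{\max\{d,2\}}}\le\beta(N)\le\alpha^{*,loc}(N)\le\min\Big\{\frac{\pi^2}{N^2},\ \frac d{N^d-1}\Big\}.
\]
\end{theorem}

In dimension three and higher, the last bound is attained.

\begin{theorem}\label{thm:exact}
For each $d\ge3$ there is $N_0=N_0(d)$ such that, for all $N\ge N_0$,
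\[
\alpha^{*,loc}(N)=\beta(N)=\frac d{N^d-1}.
\]
\end{theorem}

The role of the dimension has a heuristic explanation. A local equilibrium with temperature profile $e^{v(x/N)}$ has entropy of order $N^d(\log\int e^v-\int v)$ and entropy production of order $N^{d-2}\int|\nabla v|^2$. The comparison of these two functionals is the inequality of Trudinger and Moser \cite{T, Mo}, which holds only for $d\le2$. For $d\ge3$ the slowest states are those in which almost all the energy sits at a corner of the cube, and the numerator $d$ is the degree of a corner.

The lower bound is proved by a recursion over scales in the spirit of \cite{LY}, with an average over the positions of the cuts as in \cite{BCC}. There are two main ingredients. Lemma \ref{lem:MT} is a Moser--Trudinger inequality for the microscopic energy profile under an arbitrary density $f$. Lemma \ref{lem:tight} removes an additive error from a factorization inequality. It plays the role of Rothaus' lemma \cite{R}, which is not directly applicable because $\D$ is not a Dirichlet form.

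Next we allow nonuniform angles, as in \cite{CCL, S}. For a probability density $\rho$ on the circle, let
\[
\cL^{loc}f(\eta)=\frac12\sum_{\substack{x,y\in\La_N\\ \|x-y\|=1}}\int_{-\pi}^\pi[f(R^{xy}_\theta\eta)-f(\eta)]\rho(\theta)\,d\theta ,
\]
where the sum is over ordered pairs, and define $\alpha^{loc}(N)$ accordingly.

\begin{theorem}\label{thm:rho}
For every probability density $\rho$ there is $\alpha_0=\alpha_0(\rho)>0$ such that, for all $d\ge1$ and $N\ge2$,
\[
\alpha_0\,\beta(N)\le\alpha^{loc}(N)\le\min\Big\{\frac{2\pi^2}{N^2},\ \frac d{N^d-1}\Big\}.
\]
In particular, $\alpha^{loc}(N)$ is of order $N^{-\max\{d,2\}}$.
\end{theorem}

These theorems are proved in the next three subsections. In Section 2 we extend them to binary collision processes whose conserved quantity has a Gamma distribution, and in Section 3 we give examples.

\subsection{Proof of Theorem \ref{thm:order}}\label{sec:order}

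We consider the system on a rectangular box $\La$ with $n$ sites. The energy fractions $p_x=\eta_x^2/\omega$ have the Dirichlet distribution with all parameters equal to $\ga=1/2$. We keep the letter $\ga$ for use in Section 2. Given the energies of the blocks of a partition of $\La$, the blocks are independent, and each is a rescaled copy of the system on that block. In particular, $E_Q$ and $E_{Q'}$ commute when $Q\cap Q'=\emptyset$.

From now on $f$ is bounded and nonnegative. We say that $\La$ satisfies $\sF(A,B)$ if
\[
\Ent f\le A\,\D(f)+B\,\nu(f)\qquad\text{for all }f.
\]
Let $\pi_b$ be the exchange of the two coordinates in $b$. Since relative entropy dominates the squared Hellinger distance, $\nu((\sqrt f-\sqrt{E_bf})^2)\le\Ent_bf$. Hence
\begin{equation}\label{eq:hell}
\nu\big((\sqrt f-\sqrt{f\circ\pi_b})^2\big)\le4\Ent_bf,
\qquad\text{and on }\La_N,\quad \Var\sqrt f\le\tau\D(f).
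\end{equation}

We first show how to remove the term $B\nu(f)$.

\begin{lemma}\label{lem:tight}
Let $A,B\ge0$, and suppose that on $\La_N$
\begin{equation}\label{eq:hyp}
\Ent g+12(B+1)\Var\sqrt g\le A\,\D(g)+B\,\nu(g)
\end{equation}
for all bounded $g\ge0$. Then $1/\beta(N)\le\max\{A,4\tau\}$. In particular, if $\La_N$ satisfies $\sF(A,B)$, then $1/\beta(N)\le A+12(B+1)\tau$.
\end{lemma}

\begin{proof}
The second assertion follows from the first and \eqref{eq:hell}. For the first, we may assume that $f$ is bounded away from $0$ and has median $1$. Recall that $\nu((G-m)^2)\le2\Var G$ whenever $m$ is a median of $G$. If $\nu(f)>3$, then $2\Var\sqrt f\ge(\sqrt{\nu(f)}-1)^2\ge\nu(f)/6$, and \eqref{eq:hyp} gives $\Ent f\le A\D(f)$. So assume $\nu(f)\le3$.

Let $\Phi(x)=x\log x-x+1$. The functions $\Phi_+=\Phi1_{[1,\infty)}$ and $\Phi_-=\Phi1_{[0,1]}$ are convex. Put
\[
\D_\pm(f)=\sum_b\nu\big(\Phi_\pm(f)-\Phi_\pm(E_bf)\big)\ge0 .
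\]
Then $\D=\D_++\D_-$ and $\Ent f\le\nu(\Phi(f))$. It suffices to prove
\begin{equation}\label{eq:pm}
\nu(\Phi_-(f))\le4\tau\D_-(f),\qquad \nu(\Phi_+(f))\le A\D_+(f).
\end{equation}

Since $\Phi_-''\ge1$ on $(0,1)$, we have
\[
\Phi_-(x)-\Phi_-(y)-\Phi_-'(y)(x-y)\ge\tfrac12\{(1-x)_+-(1-y)_+\}^2 .
\]
The function $G=(1-f)_+$ has median $0$. So by \eqref{eq:gap},
\[
\nu(\Phi_-(f))\le\nu(G^2)\le2\Var G\le2\tau\sum_b\nu\big(\{G-(1-E_bf)_+\}^2\big)\le4\tau\D_-(f).
\]

For the second inequality in \eqref{eq:pm}, we may assume $\nu(f>1)>0$. Given $0<\e\le1$, define $\psi(x)\ge\e$ by
\[
\e\,\Phi(\psi(x)/\e)=\Phi_+(x).
\]
We claim that $\psi$ is convex. It is continuous and equals $\e$ on $[0,1]$. For $x>1$, put $X=\psi(x)/\e\ge x$. Then $\psi'(x)=\log x/\log X>0$ and
\[
(\log\psi')'(x)=\frac1{x\log x}-\frac{\log x}{\e X\log^2X}
=\frac{\log x}{\Phi(x)}\Big\{\frac{\Phi(x)}{x\log^2x}-\frac{\Phi(X)}{X\log^2X}\Big\}.
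\]
This is nonnegative, because $\Phi(x)/(x\log^2x)=\int_0^1(1-s)x^{-s}ds$ is decreasing. The claim follows.

Let $g=\psi(f)$. By Jensen's inequality $E_bg\ge\psi(E_bf)\ge\e$, and $\Phi$ is increasing on $[1,\infty)$. Therefore
\[
\D(g)=\sum_b\e\,\nu\big(\Phi(g/\e)-\Phi(E_bg/\e)\big)\le\D_+(f).
\]
The ratio $\nu(g)/\e$ is continuous in $\e$. It equals $\nu(\max\{f,1\})\le4$ at $\e=1$ and tends to infinity as $\e\downarrow0$. Choose $\e$ so that $\nu(g)=4\e$. As $\e$ is a median of $g$, we have $2\Var\sqrt g\ge(\sqrt{\nu(g)}-\sqrt\e)^2=\e$. By \eqref{eq:hyp} and $\Phi(4)<3$,
\[
\nu(\Phi_+(f))=\Ent g+\e\Phi(4)\le A\D(g)+\{4B-6(B+1)+3\}\e\le A\D_+(f).\qedhere
\]
\end{proof}

The remaining lemmas establish $\sF(A,B)$. Set
\[
u_x=\log(np_x),\qquad h=-\frac1n\sum_xu_x\ge0,\qquad t_b=u_x-u_y
\]
for an oriented bond $b=(x,y)$. Given the coordinates outside $b$, the ratio $p_x/(p_x+p_y)$ has the law Beta$(\ga,\ga)$. So $t_b$ has the conditional density
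\begin{equation}\label{eq:dens}
\frac{\Gamma(2\ga)}{\Gamma(\ga)^2}\big(2\cosh(t/2)\big)^{-2\ga}\le Ce^{-\ga|t|}.
\end{equation}

\begin{lemma}\label{lem:chain}
{\rm(i)} Let $T$ be the set of bonds of a Hamiltonian path of $\La$, oriented along the path away from a given site $z$. Then, with $C=C(\ga)$,
\[
\Ent f\le\sum_{b\in T}\Big\{\Ent_bf+\nu\big(f[(t_b)_--\ga|t_b|]\big)\Big\}+\ga n\,\nu(fh)+Cn\,\nu(f).
\]
{\rm(ii)} Let $Q_1,\dots,Q_M$ be a partition of $\La$ with $m_j:=|Q_j|/n\ge1/(2M)$ and $\ga|Q_j|\ge2$. Put $P_j=\sum_{x\in Q_j}p_x$ and $V=\sum_jm_j\log(m_j/P_j)$. Then, with $C=C(\ga,M)$,
\[
\Ent f\le\sum_{j<M}\Ent_{Q_j\cup Q_{j+1}}f+\ga n\,\nu(fV)+C\nu(f).
\]
\end{lemma}

\begin{proof}
Assume $\nu(f)=1$, and consider first an arbitrary partition $Q_1,\dots,Q_M$. Let $s_j=P_1+\dots+P_j$. Under $\nu$, the vector $s=(s_1,\dots,s_{M-1})$ has the density
\[
r=\Gamma(\ga n)\prod_{j\le M}\frac{P_j^{\ga|Q_j|-1}}{\Gamma(\ga|Q_j|)} .
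\]
Let $r_j$ be the conditional density of $s_j$ given $(s_i)_{i\ne j}$. We claim that
\begin{equation}\label{eq:chain}
\Ent f\le\sum_{j<M}\Ent_{Q_j\cup Q_{j+1}}f+\nu\Big(f\log\frac{r_1\cdots r_{M-1}}r\Big).
\end{equation}

Put $g=\nu(f|s)=E_{Q_1}\cdots E_{Q_M}f$ and $g_j=E_{Q_j}E_{Q_{j+1}}f$. The tensorization of entropy for the product measure $\nu(\cdot|s)$ gives
\[
\Ent f-\Ent g\le\sum_{j<M}\nu(f\log(f/g_j)).
\]
For $i\ne j,j+1$, the operator $E_{Q_i}$ commutes with $E_{Q_j\cup Q_{j+1}}$, so it does not increase $\Ent_{Q_j\cup Q_{j+1}}$. Thus
\[
\nu(f\log(f/g_j))=\Ent_{Q_j\cup Q_{j+1}}f-\Ent_{Q_j\cup Q_{j+1}}g_j\le\Ent_{Q_j\cup Q_{j+1}}f-\Ent_{Q_j\cup Q_{j+1}}g ,
\]
and it is enough to prove \eqref{eq:chain} for $g$. Let $\tilde r=gr$, with conditional densities $\tilde r_j$. Since conditioning reduces differential entropy, the chain rule gives $\nu(g\log\tilde r)\le\sum_j\nu(g\log\tilde r_j)$. All terms are finite because $g$ is bounded. As $\Ent g=\nu(g\log(\tilde r/r))$ and $\Ent_{Q_j\cup Q_{j+1}}g=\nu(g\log(\tilde r_j/r_j))$, the claim follows.

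For (i), take as blocks the single sites in the order of the path. By Stirling's formula, $-\log r\le Cn+\ga nh+\sum_x\log p_x$. By \eqref{eq:dens}, the conditional density belonging to $b=(x,y)\in T$ is at most
\[
Ce^{-\ga|t_b|}\,\frac{p_x+p_y}{p_xp_y}=Ce^{-\ga|t_b|}\,\frac{1+e^{-t_b}}{p_y}.
\]
Every site other than $z$ occurs exactly once as $y$, and $\log p_z\le0$. This gives (i).

For (ii), Stirling's formula gives $r\ge C^{-1}n^{(M-1)/2}e^{-\ga nV}\prod_jP_j^{-1}$. It also bounds the density of Beta$(\ga|Q_j|,\ga|Q_{j+1}|)$ by $C\sqrt n$, so that $r_j\le C\sqrt n/(P_j+P_{j+1})$. Hence $r_1\cdots r_{M-1}/r\le Ce^{\ga nV}$.
\end{proof}

The $b$-fibre of $\eta$ is the set of configurations which agree with $\eta$ outside $b$. For a continuous function $a$ of $p$, we write $\Sup_ba$ and $\osc_ba$ for its supremum and its oscillation on this fibre. We will use the conditional entropy inequality
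\begin{equation}\label{eq:entineq}
\nu(fG)\le\Ent_bf+\nu\big(f\log E_be^{G}\big).
\end{equation}

\begin{lemma}\label{lem:bond}
We have $\nu(f|t_b|)\le\frac2\ga\Ent_bf+C\nu(f)$. Moreover, if $0<\e<1$ and $a$ is a continuous function of $p$ with $|a|\le(1-\e)\ga$, then
\[
\nu(f\,a\,t_b)\le\Ent_bf+C_\e\,\nu\big(f\,\Sup_b\{|a-a\circ\pi_b|+a^2\}\big).
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:entineq} and \eqref{eq:dens} with $G=\ga|t_b|/2$ and with $G=at_b$. In the second case,
\[
\log E_be^G\le E_b(at_b)+E_b\big(a^2t_b^2e^{(1-\e)\ga|t_b|}\big),
\]
and $E_b(at_b)=\frac12E_b((a-a\circ\pi_b)t_b)$ because $t_b\circ\pi_b=-t_b$.
\end{proof}

Now fix an integer $M\ge5$. Let $N\ge N_1:=\max\{6M,4M/\ga\}$ and $\ell=\lceil3N/M\rceil\le4N/M$. In the next four lemmas, $\La$ is a box whose first side is $N$ and whose other sides are $N$ or $\ell$. Constants $C$ may depend on $d$, $\ga$ and $M$, but not on $N$ or $f$. We write $\langle z,b\rangle=1+\min_{x\in b}\|z-x\|$. A flow is an antisymmetric function on oriented bonds. In a sum over bonds, each bond is counted once.

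\begin{lemma}\label{lem:flow}
For each $z\in\La$ there is a flow $J^z$ such that
\[
\sum_{b=(x,y)}J_b^z(v_x-v_y)=v_z-\frac1n\sum_xv_x\quad(v\in\R^\La),\qquad
|J^z_b|\le\min\{1,\ C\langle z,b\rangle^{1-d}\}.
\]
\end{lemma}

\begin{proof}
For each $z'\in\La$, send the mass $1/n$ from $z$ to $z'$ along a monotone lattice path which stays within a bounded distance of the segment $[z,z']$. Then the identity holds and $|J^z_b|\le1$. For the remaining bound we may assume that $\langle z,b\rangle$ is large. If the path to $z'$ uses $b$, then $z'$ lies within distance $CN/\langle z,b\rangle$ of the line through $z$ and an endpoint of $b$. There are at most $CN^d\langle z,b\rangle^{1-d}$ such sites, and $n\ge N^d/C$.
\end{proof}

To measure the deviation of $p$ from the flat profile, define
\[
U=\sum_xp_x^2,\quad W=\log(nU)\ge0,\quad Y_k=\sum_{x:\,x_1\le k}p_x-\frac kN,\quad Z=U+\frac1N\sum_{k=1}^{N-1}Y_k^2\le2 .
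\]
Let $\mathcal B_k$ be the set of bonds $(x,y)$ with $x_1=k$ and $y_1=k+1$. For a probability vector $q$ on $\La$, put
\[
H(q)=\sum_xq_x\log(nq_x)\ge0,\qquad J_b=\sum_zq_zJ^z_b,\qquad K_b=\sum_zq_z\langle z,b\rangle^{1-d}\le1.
\]
Then $|J_b|\le\min\{1,CK_b\}$, and
\begin{equation}\label{eq:K}
\sum_{b\in\mathcal B_k}K_b^2\le C,\qquad
\sum_bK_b^2\le
\begin{cases}
N&\text{if }d=1,\\ C(1+H(q))&\text{if }d=2,\\ C&\text{if }d\ge3.
\end{cases}
\end{equation}
Indeed, apart from the second bound for $d=2$, these follow from $K_b^2\le\sum_zq_z\langle z,b\rangle^{2-2d}$. For $d=2$, splitting the sum at $\langle z,b\rangle=2(1+\|z-z'\|)$ gives
\[
\sum_b\langle z,b\rangle^{-1}\langle z',b\rangle^{-1}\le C\log\frac{4N}{1+\|z-z'\|},
\]
and the entropy inequality on $\La$ gives
\[
\sum_{z'}q_{z'}\log\frac{4N}{1+\|z-z'\|}\le H(q)+\log\Big(\frac1n\sum_{z'}\frac{4N}{1+\|z-z'\|}\Big)\le H(q)+C.
\]

The next lemma starts, as in \cite{T}, from the representation of a function as a potential of its gradient. Here the source of the potential depends on the configuration.

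\begin{lemma}\label{lem:MT}
Let either $q_x=p_x$ for all $x$, or $q_x=p_x^2/U$ for all $x$. Let $w=\min\{1,RZ\}$ with $R>0$. Suppose that $\zeta>0$ and that $\zeta|J_b|\le\ga/2$ on $\{f>0\}$ for all $b$. Then
\[
\nu\Big(fw\Big\{h+\sum_xq_xu_x-C-C\zeta\sum_bK_b^2\Big\}\Big)\le\frac1\zeta\,\D(f),
\]
where $C$ does not depend on $R$ or $\zeta$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:flow}, $h+\sum_xq_xu_x=\sum_bJ_bt_b$. Let $\tilde J_b$ be $J_b$ truncated at $\pm\ga/(2\zeta)$, so that $\tilde J_b=J_b$ on $\{f>0\}$. We apply Lemma \ref{lem:bond} to $a_b=\zeta w\tilde J_b$ and sum over $b$. It remains to show that
\begin{equation}\label{eq:need}
\Sup_ba_b^2\le C\zeta^2wK_b^2,\qquad \sum_b\Sup_b|a_b-a_b\circ\pi_b|\le C\zeta w .
\end{equation}

Let $b=(x,y)$. On a $b$-fibre, $\sigma_b=p_x+p_y$ is constant and $\sigma_b^2/2\le p_x^2+p_y^2\le\sigma_b^2$. Hence $U$, $q_x+q_y$ and $q_z$ for $z\notin b$ vary by a factor at most $2$, and so does $K_b$. The variable $Y_k$ is constant unless $b\in\mathcal B_k$, in which case it varies by at most $\sigma_b$. Since $\sigma_b^2\le2U$, it follows that $Z$ and $w$ vary by a factor at most $6$. As $w\le1$, this proves the first bound in \eqref{eq:need}.

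For the second bound, note that
\[
|\tilde J_b-\tilde J_b\circ\pi_b|\le|q_x-q_y|\,|J_b^x-J_b^y|\le2(q_x+q_y),\qquad
|w-w\circ\pi_b|\le\frac wZ\,|Z-Z\circ\pi_b| .
\]
We have $Z\circ\pi_b=Z$ unless $b\in\mathcal B_k$ for some $k$, and then $\Sup_b|Z-Z\circ\pi_b|\le2\sigma_b(|Y_k|+\sigma_b)/N$. Therefore
\[
\sum_b\Sup_b|a_b-a_b\circ\pi_b|\le C\zeta w\Big\{1+\frac1{NZ}\sum_k\sum_{b\in\mathcal B_k}K_b\sigma_b(|Y_k|+\sigma_b)\Big\}.
\]
Use Schwarz's inequality, the first bound in \eqref{eq:K}, and $\sum_k\sum_{b\in\mathcal B_k}\sigma_b^2\le4U$. The double sum is then at most $C(U\sum_kY_k^2)^{1/2}+4U\le CNZ$.
\end{proof}

For $q_x=p_x^2/U$ we have $\sum_xq_xu_x=\frac12(W+H(q))$. Set $\zeta_0=\ga/(2N)$ if $d=1$ and $\zeta_0=\ga/2$ if $d\ge3$. If $d=2$, let $\zeta_0\le\ga/2$ be a positive constant so small that the term $\frac12H(q)$ absorbs the contribution of $H(q)$ from \eqref{eq:K}. In all dimensions we obtain, for every $f$ and $R$,
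\begin{equation}\label{eq:MT}
\nu\big(fw\{h+\tfrac12W-C\}\big)\le\D(f)/\zeta_0 .
\end{equation}

\begin{lemma}\label{lem:Z}
For every $\e>0$,
\[
\nu(fZ)\le\frac\e{\zeta_0}\D(f)+\frac{C_\e}n\{N^2\D(f)+\nu(f)\}.
\]
\end{lemma}

\begin{proof}
Let $L>0$ and $\chi=1_{\{W\le L\}}$. Take $R=1/2$ in \eqref{eq:MT}, so that $w=Z/2$. Since $h\ge0$ and $W\ge L-L\chi$,
\[
(L-C)\,\nu(fZ)\le4\D(f)/\zeta_0+L\,\nu(f\chi Z).
\]
The lemma follows by taking $L$ large, once we show
\begin{equation}\label{eq:lin}
\nu(f\chi Z)\le\frac{16e^L}n\{N^2\D(f)+\nu(f)\}.
\end{equation}

For $b=(x,y)\in\mathcal B_k$, write $\delta_b=p_x-p_y$. In this proof, $b$ runs over $\bigcup_k\mathcal B_k$, so that $\sum_b\delta_b^2\le2U$. We have $\sum_{b\in\mathcal B_k}\delta_b=2Y_k-Y_{k-1}-Y_{k+1}$ and $Y_0=Y_N=0$. Let
\[
G(j,k)=\frac{\min\{j,k\}(N-\max\{j,k\})}N\in[0,N]
\]
be the Green function of this second difference, and put $v_k=N^{-1}\sum_jG(k,j)Y_j$. Then
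\[
Z-U=\sum_k\sum_{b\in\mathcal B_k}v_k\delta_b .
\]
For $b\in\mathcal B_k$, the exchange $\pi_b$ replaces $Y_k$ by $Y_k-\delta_b$. So $\bar v_b=v_k-G(k,k)\delta_b/(2N)$ is invariant under $\pi_b$, and $\bar v_b^2\le2N^2Z$. The function $\phi_b=\chi\bar v_b\delta_b$ is odd under $\pi_b$, and
\[
\chi Z\le\sum_b\phi_b+2\chi U,\qquad\sum_b\phi_b^2\le4N^2\chi UZ,\qquad\chi U\le e^L/n .
\]
By \eqref{eq:hell}, $\nu(f\phi_b)=\frac12\nu((f-f\circ\pi_b)\phi_b)\le2\{\Ent_bf\cdot\nu(f\phi_b^2)\}^{1/2}$. Hence
\[
\nu(f\chi Z)\le4\Big\{\frac{e^LN^2}n\D(f)\,\nu(f\chi Z)\Big\}^{1/2}+\frac{2e^L}n\nu(f),
\]
which implies \eqref{eq:lin}.
\end{proof}

\begin{lemma}\label{lem:slab}
Let $\La'$ be the box obtained from $\La$ by replacing its first side by $\ell$. Suppose that $\La'$ satisfies $\sF(A',B')$. Then, on $\La$, with $w=\min\{1,192M^3Z\}$,
\begin{equation}\label{eq:slab}
\Ent f\le9A'\D(f)+\ga n\,\nu\big(f\{wh+CZ\}\big)+(MB'+C)\nu(f).
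\end{equation}
Moreover, $\La$ satisfies $\sF(9A'+4n+CN^2,\ MB'+C)$.
\end{lemma}

\begin{proof}
Let $k_0=0$ and $k_M=N$. For $0<j<M$, choose $k_j$ uniformly among the integers within distance $N/(4M)$ of $jN/M$. These sets of integers are disjoint, and each has at least $N/(3M)$ elements. We apply Lemma \ref{lem:chain} (ii) to the slabs $Q_j=\{x;\ k_{j-1}<x_1\le k_j\}$.

The set $Q_j\cup Q_{j+1}$ is contained in a translate $Q_j'\subset\La$ of $\La'$. Conditioning on the coordinates outside $Q'_j$, we get
\[
\Ent_{Q_j\cup Q_{j+1}}f\le\Ent_{Q_j'}f\le A'\sum_{b\subset Q_j'}\Ent_bf+B'\nu(f).
\]
If $x\in Q_j'$, then $|x_1-jN/M|\le\ell\le4N/M$. So each bond occurs for at most $9$ values of $j$.

Next, $P_j-m_j=Y_{k_j}-Y_{k_{j-1}}$. Thus the average of $\Delta=\sum_j(P_j-m_j)^2$ over the cuts is at most $12MZ$. If $\Delta\le(4M)^{-2}$, then $P_j\ge1/(4M)$ for all $j$, and $V\le\sum_j(P_j-m_j)^2/P_j\le4M\Delta$. In any case $V\le h$, by Jensen's inequality in each slab. By Markov's inequality, the average of $V$ over the cuts is at most $48M^2Z+wh$. This proves \eqref{eq:slab}.

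Finally, by \eqref{eq:MT}, the bound $w\le CZ$ and Lemma \ref{lem:Z},
\[
\ga n\,\nu\big(f\{wh+CZ\}\big)\le\Big(\frac{2\ga n}{\zeta_0}+CN^2\Big)\D(f)+C\nu(f).
\]
Here $2\ga n/\zeta_0$ equals $4n$ if $d\ge3$ and is at most $CN^2$ if $d\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
We start with the lower bound. The cube has a Hamiltonian path $T$, and $h\le\sum_{b\in T}|t_b|$ because $\max_xu_x\ge0$. By Lemma \ref{lem:chain} (i) and Lemma \ref{lem:bond}, each $\La_N$ satisfies $\sF(A,B)$ for some finite $A$ and $B$. So $\beta(N)>0$ for every $N\ge2$, by Lemma \ref{lem:tight}.

For $N\ge N_1$, we pass from $\La_\ell$ to $\La_N$ by applying Lemma \ref{lem:slab} once in each coordinate direction. The resulting constant $B$ does not depend on $N$. Lemma \ref{lem:tight} then gives
\[
\frac1{\beta(N)}\le\frac{9^d}{\beta(\ell)}+CN^{\max\{d,2\}} .
\]
Choose $M$ with $9^d(4/M)^2\le1/2$. The sequence $c_N=N^{-\max\{d,2\}}/\beta(N)$ satisfies $c_N\le c_\ell/2+C$ with $\ell<N$, and is therefore bounded.

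We turn to the upper bounds. Since $E_bp_x=(p_x+p_y)/2$ for $b=\{x,y\}$, the function $\sum_x\cos(\pi(x_1-\frac12)/N)p_x$ is an eigenfunction of $-\cL^{*,loc}$ with eigenvalue $1-\cos(\pi/N)$. Linearizing \eqref{eq:alpha} around $f=1$ shows that $\alpha^{*,loc}(N)$ is at most twice the spectral gap. Hence $\alpha^{*,loc}(N)\le\pi^2/N^2$.

For the last bound we concentrate the energy on one site, as was done in the mean field setting in \cite{CLL}; see also \cite{E, GWX}. Let $n=N^d$ be fixed. For $\emptyset\ne S\subset\La_N$, put $G_S=\{\sum_{x\notin S}p_x\le\e\}$. As $\e\downarrow0$,
\[
\log\nu(G_S)=\ga(n-|S|)\log\e+O(1).
\]
Let $o$ be a corner, and start the process from the density $f=1_{G_{\{o\}}}/\nu(G_{\{o\}})$. Let $S_0=\{o\}$. Whenever a bond meeting $S_s$ collides, add both of its endpoints to $S_s$. The energy outside $S_s$ never increases, so $\eta(s)\in G_{S_s}$. The entropy inequality with the test function $\log\sum_S1_{G_S}/\nu(G_S)$ gives
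\[
\Ent(e^{s\cL^{*,loc}}f)\ge\ga\,\mathbb E[n-|S_s|]\log(1/\e)-O(1).
\]
On the other hand, $\Ent f=\ga(n-1)\log(1/\e)+O(1)$. Letting $\e\downarrow0$, we find
\[
\mathbb E[n-|S_s|]\le(n-1)e^{-s\alpha^{*,loc}(N)} .
\]
Since $\mathbb E|S_s|=1+sd+o(s)$ as $s\downarrow0$, this yields $\alpha^{*,loc}(N)\le d/(n-1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}\label{sec:exact}

In this subsection $d\ge3$, $\La=\La_N$, $n=N^d$ and
\[
A=\frac{n-1}d .
\]
We shall split $f$ according to whether some site carries a macroscopic fraction of the energy. The cost of such a splitting is bounded by the following entropic version of the IMS localization formula for Schr\"odinger operators.

\begin{lemma}\label{lem:IMS}
Let $\chi_i\ge0$ be finitely many continuous functions of $p$ with $\sum_i\chi_i=1$. Then $\Ent f\le\sum_i\Ent(f\chi_i)$, and
\[
\sum_i\D(f\chi_i)\le\D(f)+4\sum_{i,b}\nu\big(f(\osc_b\sqrt{\chi_i})^2\big).
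\]
\end{lemma}

\begin{proof}
The first inequality holds because $\Ent$ is convex and homogeneous. For the second, recall that $\Ent_bg\le\nu(g\log(g/G)-g+G)$ whenever $G\ge0$ is constant on $b$-fibres. Take $g=f\chi_i$ and $G=\bar\chi_iE_bf$, where $\bar\chi_i=\Sup_b\chi_i$. Summing over $i$, we get
\[
\sum_i\Ent_b(f\chi_i)\le\Ent_bf+\sum_i\nu\big(f\bar\chi_i\Phi(\chi_i/\bar\chi_i)\big),
\]
where the integrand is read as $0$ if $\bar\chi_i=0$. It remains to note that $\Phi(x)\le(1-x)^2\le4(1-\sqrt x)^2$ on $[0,1]$.
\end{proof}

We also need flows with the optimal maximal value. Given $z\in\La$, call a bond \emph{special} if $z$ is a corner and the bond contains $z$. Call all other bonds \emph{ordinary}.

\begin{lemma}\label{lem:sharpflow}
For $N$ large and every $z\in\La$, there is a flow $F$ which sends one unit from $z$ to each other site and has the following properties: $\sum_bF_b^2\le Cn^2$, $|F_b|\le\frac d{d+1}A$ on ordinary bonds, and $F_b=A$ on special bonds oriented away from $z$.
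\end{lemma}

\begin{proof}
Let $k_b=Cn\langle z,b\rangle^{1-d}$ be the bound on $n|J^z_b|$ given by Lemma \ref{lem:flow}. Define capacities by $c_b=A$ on special bonds and
\[
c_b=\min\Big\{\frac{n-1}{d+1},\ 20^{d-1}k_b\Big\}
\]
on ordinary bonds. For large $N$, all capacities exceed $1$. Any flow with the required divergence and $|F_b|\le c_b$ has the stated properties, since $\sum_b\langle z,b\rangle^{2-2d}\le C$ and the outflow at $z$ is $dA$. By the max-flow min-cut theorem (cf. \cite{Ga}), such a flow exists if
\begin{equation}\label{eq:cut}
\sum_{b\in\partial S}c_b\ge n-|S|\qquad\text{for all }S\ni z,
\end{equation}
where $\partial S$ is the set of bonds between $S$ and its complement.

Let $S\ni z$ minimize the difference of the two sides of \eqref{eq:cut}. No corner other than $z$ has all its bonds in $\partial S$, for moving it to the other side would decrease the difference.

If $k_b\le\frac{n-1}{d+1}$ for all $b\in\partial S$, then $c_b\ge n|J_b^z|$ on $\partial S$. In this case \eqref{eq:cut} holds, because $nJ^z$ carries $n-|S|$ out of $S$.

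Otherwise, choose $b\in\partial S$ with $k_b>\frac{n-1}{d+1}$. Every bond within distance $15$ of $b$ has capacity at least $\frac{n-1}{d+1}$. Suppose that $b$ contains a corner. If all bonds at this corner are in $\partial S$, then the corner is $z$, and these bonds already contribute $n-1$. If not, two neighbors of the corner lie on different sides of the cut. The unit square which they span with the corner then has a bond in $\partial S$ containing no corner. We may thus assume that some $b'\in\partial S$ within distance $2$ of $b$ contains no corner.

The endpoints of $b'$ are joined by $d+1$ bond-disjoint paths of length at most $9$. To see this, let $b'=\{x,x+e_1\}$, say. We use $b'$ itself, and one path of length $3$ for each unit square containing $b'$. There are at least $d$ such squares unless, up to symmetry, $x=(x_1,1,\dots,1)$ with $2\le x_1\le N-2$. In that case there are $d-1$ squares, and we add the path
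\[
x\to x-e_1\to x-e_1+2e_2\to x+2e_1+2e_2\to x+2e_1\to x+e_1 .
\]
Each of the $d+1$ paths meets $\partial S$. So the left side of \eqref{eq:cut} is at least $n-1$.
\end{proof}

The next lemma has the exact constant $A$. Its error term is large, but it becomes negative when the energy is concentrated.

\begin{lemma}\label{lem:hot}
For $N$ large and every $f$,
\[
\Ent f\le A\,\D(f)+n\,\nu\big(f\{C-\ga H(p)\}\big).
\]
\end{lemma}

\begin{proof}
We first show that, for every $z\in\La$,
\begin{equation}\label{eq:site}
\Ent f+\ga n\,\nu(fu_z)\le A\,\D(f)+Cn\,\nu(f).
\end{equation}
With $F$ from Lemma \ref{lem:sharpflow}, we have $n(h+u_z)=\sum_x(u_z-u_x)=\sum_bF_bt_b$. By Lemma \ref{lem:chain} (i), the left side of \eqref{eq:site} is at most $\sum_bI_b+Cn\nu(f)$, where
\[
I_b=\ga F_b\,\nu(ft_b)+1_{\{b\in T\}}\big\{\Ent_bf+\nu\big(f[(t_b)_--\ga|t_b|]\big)\big\}.
\]

Let $A_1=(1-\frac1{2d+2})A$. For an ordinary bond, apply Lemma \ref{lem:bond} with the constant function $a=\ga F_b/A_1$, which satisfies $|a|\le\frac{2d}{2d+1}\ga$. This gives
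\begin{equation}\label{eq:ord}
I_b\le(A_1+C)\Ent_bf+C(1+F_b^2/n)\,\nu(f).
\end{equation}

Let $b=(z,y)$ be special. If $b\in T$, this is also its orientation in $T$. Since $F_b=A$, and $\ga A\ge1$ for large $N$,
\[
I_b\le1_{\{b\in T\}}\Ent_bf+(A-1_{\{b\in T\}})\,\ga\,\nu(f(t_b)_+).
\]
The function $e^{\ga(t_b)_+}$ just fails to be integrable. We compensate for this with the ordinary bond $b'=(y,y')$, where $y'=2y-z$. On a $b$-fibre, $t_{b'}=\mathrm{const}-\log(1+e^{t_b})$, so $|dt_{b'}/dt_b|\ge1/2$ when $t_b>0$. By \eqref{eq:dens}, for every $\e>0$,
\[
E_b\exp\{\ga(t_b)_+-\e|t_{b'}|\}\le1+C/\e .
\]
Take $\e=\ga/(8d+8)$. By \eqref{eq:entineq} and the first assertion of Lemma \ref{lem:bond},
\[
\ga\,\nu(f(t_b)_+)\le\Ent_bf+\frac1{4d+4}\Ent_{b'}f+C\nu(f).
\]
Therefore
\begin{equation}\label{eq:spec}
I_b\le A\Ent_bf+\frac A{4d+4}\Ent_{b'}f+Cn\,\nu(f).
\end{equation}
Different special bonds have different $b'$, and $A_1+C+A/(4d+4)\le A$ for large $N$. Summing \eqref{eq:ord} and \eqref{eq:spec}, we obtain \eqref{eq:site}.

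Now apply \eqref{eq:site} to $fp_z$, sum over $z$, and use Lemma \ref{lem:IMS} with $\chi_z=p_z$. We have $\sum_zp_zu_z=H(p)$ and
\[
\sum_{z,b}(\osc_b\sqrt{p_z})^2\le2\sum_{b=\{x,y\}}(p_x+p_y)\le4d .
\]
The localization thus costs at most $16dA\,\nu(f)\le16n\,\nu(f)$, and the lemma follows.
\end{proof}

When the energy is not concentrated, a smaller constant is enough.

\begin{lemma}\label{lem:cold}
There is $\delta>0$ with the following property. For every $L>0$ there is $B$, independent of $N$, such that for $N$ large and every $f$ vanishing on $\{U>\delta\}$,
\[
\Ent f+LA\,\nu(fZ)\le\frac A2\D(f)+B\,\nu(f).
\]
\end{lemma}

\begin{proof}
By Theorem \ref{thm:order} and $d-1$ applications of Lemma \ref{lem:slab}, the box $\La'$ with sides $\ell,N,\dots,N$ satisfies $\sF(A',C)$ with
\[
A'\le C_*\,\ell N^{d-1}+CN^2,
\]
where $C_*$ does not depend on $M$. Fix $M$ so that $9A'\le A/8$ for large $N$.

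We now use Lemma \ref{lem:MT} with $q=p$, $\zeta=16d\ga$ and $w$ as in \eqref{eq:slab}. Since $d\ge3$, Schwarz's inequality gives $|J_b|\le CK_b\le C\sqrt U$. So we can choose $\delta$ such that $\zeta|J_b|\le\ga/2$ on $\{U\le\delta\}$. Using $\sum_xp_xu_x\ge0$, \eqref{eq:K} and $w\le CZ$, we get
\[
\ga n\,\nu(fwh)\le\frac A8\D(f)+Cn\,\nu(fZ).
\]
By \eqref{eq:slab}, it follows that
\[
\Ent f+LA\,\nu(fZ)\le\frac A4\D(f)+(C+L)n\,\nu(fZ)+C\nu(f).
\]
To conclude, apply Lemma \ref{lem:Z} with $\e$ small, and note that $N^2/A\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $\delta$ be as in Lemma \ref{lem:cold}. Take a Lipschitz function $\varphi:[0,\infty)\to[0,\pi/2]$ which equals $0$ on $[0,\delta/2]$ and $\pi/2$ on $[\delta,\infty)$. Set
\[
f_0=f\cos^2\varphi(U),\qquad f_1=f\sin^2\varphi(U).
\]
For $b=\{x,y\}$ we have $\osc_bU\le p_x^2+p_y^2$, so that $\sum_b(\osc_bU)^2\le2dU$. Since $U\le\min\{1,Z\}$, Lemma \ref{lem:IMS} gives a constant $L$, independent of $N$, such that
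\begin{equation}\label{eq:split}
\D(f_0)+\D(f_1)\le\D(f)+L\,\nu(f_0Z)+L\,\nu(f_1).
\end{equation}

On $\{f_1>0\}$ we have $\max_xp_x\ge U\ge\delta/2$, and hence $H(p)\ge\frac\delta2\log n-\log2$. By Lemma \ref{lem:hot}, for large $N$,
\[
\Ent f_1\le A\,\D(f_1)-(L+1)A\,\nu(f_1).
\]
Add to this the bound of Lemma \ref{lem:cold} for $f_0$, and use \eqref{eq:split}. We obtain
\[
\Ent f+\frac A2\{\D(f_0)+\nu(f_1)\}\le A\,\D(f)+B\,\nu(f),
\]
with $B$ independent of $N$. Since $0\le\sqrt f-\sqrt{f_0}\le\sqrt{f_1}$, \eqref{eq:hell} gives
\[
\Var\sqrt f\le2\tau\D(f_0)+2\nu(f_1).
\]
As $\tau/A\to0$, the hypothesis \eqref{eq:hyp} holds for large $N$. Lemma \ref{lem:tight} then gives $1/\beta(N)\le\max\{A,4\tau\}=A$. Together with the upper bound in Theorem \ref{thm:order}, this completes the proof.
\end{proof}

\begin{remark}
We have not estimated $N_0$. For $d=1,2$ our argument gives the order of $\alpha^{*,loc}(N)$, but not its leading constant.
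\end{remark}

\subsection{Proof of Theorem \ref{thm:rho}}\label{sec:rho}

Each $b$-fibre is a circle. On it, the term of $\cL^{loc}$ belonging to $b$ acts as $\cL_0g=\bar\rho*g-g$, where $\bar\rho(\theta)=\frac12(\rho(\theta)+\rho(-\theta))$. Let $\alpha_0$ be the entropy production constant of $\cL_0$ with respect to the uniform measure. Applying its definition on each fibre and summing over $b$, we get
\[
\nu\big((-\cL^{loc}f)\log f\big)\ge\alpha_0\D(f)\ge\alpha_0\beta(N)\Ent f .
\]

Let us check that $\alpha_0>0$. The convolution of $\min\{\bar\rho,1\}$ with itself is continuous and positive at $0$. So some convolution power of $\bar\rho$ is bounded below, and the kernel of $e^{\cL_0}$ dominates $c$ times the uniform measure for some $c>0$. By convexity, $\Ent(e^{\cL_0}g)\le(1-c)\Ent g$. The entropy production is a convex and rotation invariant functional of $g$, so it does not increase along $e^{s\cL_0}$. Its value at $g$ is therefore at least $\Ent g-\Ent(e^{\cL_0}g)$, and $\alpha_0\ge c$.

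Since $\|\cL_0\|\le2$ on $L^2$, the spectral gap of $\cL^{loc}$ is at most twice that of $\cL^{*,loc}$ (cf. \cite[Theorem 1.4]{S}). Hence $\alpha^{loc}(N)\le2\pi^2/N^2$. Finally, the proof of the bound $d/(N^d-1)$ applies without change. It used only that the process is reversible, that each bond collides at rate one, and that a collision conserves the energy of the bond. \qed

\section{General setting}

As in \cite{Ca, S}, a binary collision process is built from a single site space $X$, a probability measure $\mu$ on $X$ and a conserved quantity $\xi$. The measure $\nu=\nu_{n,\omega}$ is $\mu^n$ conditioned on $\sum_x\xi(\eta_x)=\omega$. We work under the following assumption.

\begin{Ass}\label{ass}
$X=(0,\infty)\times X'$ for a standard Borel space $X'$, and $\xi$ is the first coordinate. The measure $\mu$ is the product of a Gamma distribution with shape parameter $\ga>0$ and a probability measure on $X'$.
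\end{Ass}

Under $\nu$, the fractions $p_x=\xi(\eta_x)/\omega$ then have the Dirichlet distribution with all parameters equal to $\ga$. The $X'$-components are independent of each other and of $p$. The process given by simple averages has the generator $\cL^{*,loc}=\sum_b(E_b-\mathrm{Id})$. We define $\alpha^{*,loc}(N)$ and $\beta(N)$ as before. They do not depend on $\omega$.

\begin{theorem}\label{thm:general}
Under Assumption \ref{ass}, the conclusions of Theorems \ref{thm:order} and \ref{thm:exact} hold, with $c$ and $N_0$ depending only on $d$ and $\ga$. In particular, for $d\ge3$ and $N\ge N_0(d,\ga)$,
\[
\alpha^{*,loc}(N)=\beta(N)=\frac d{N^d-1}.
\]
\end{theorem}

\begin{proof}
Subsections \ref{sec:order} and \ref{sec:exact} were written for general $\ga$. They use the law of $p$, the invariance of $\nu$ under permutations, the conditional independence and scaling of blocks, and \eqref{eq:gap} with $\tau\le CN^2$. Only the last property needs an argument.

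For functions of $p$, Theorems 2.1 and 3.2 of \cite{S} bound the spectral gap from below by $\frac1{96dN^2}\cdot\frac\ga{2\ga+1}$. For general $f\in L^2(\nu)$, put $g=\nu(f|p)$. Since $\nu(\cdot|p)$ commutes with each $E_b$, the Dirichlet form of $g$ is at most that of $f$. By the Efron--Stein inequality,
\[
\nu((f-g)^2)\le\sum_x\nu\big((f-E_{\{x\}}f)^2\big)\le2\sum_b\nu\big((f-E_bf)^2\big).
\]
As $\Var f=\Var g+\nu((f-g)^2)$, we can take $\tau=96d(2+\ga^{-1})N^2+2$.
\end{proof}

We now consider collisions which are not simple averages. For each $\omega>0$, let $\cL_0^\omega$ generate a jump process on $\{\xi(\eta_1)+\xi(\eta_2)=\omega\}$ which is reversible for $\nu_{2,\omega}$. We assume that its kernel is measurable in $\omega$ and that its total jump rate is bounded by a constant $\bar c$ independent of $\omega$. Let $\cL^{loc}$ be the sum over bonds of the copies of $\cL_0$ acting on the two sites of the bond. Denote its entropy production constant for $\nu_{|\La_N|,\omega}$ by $\alpha^{loc}(N,\omega)$. Let $\alpha_0$ be the infimum over $\omega$ of the entropy production constant of $\cL_0^\omega$.

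\begin{theorem}\label{thm:comparison}
Under Assumption \ref{ass} and the above conditions on $\cL_0$, for all $N\ge2$ and $\omega>0$,
\[
\alpha_0\,\beta(N)\le\alpha^{loc}(N,\omega)\le\bar c\,\min\Big\{\frac{2\pi^2}{N^2},\ \frac d{N^d-1}\Big\}.
\]
In particular, if $\alpha_0>0$, then $\alpha^{loc}(N,\omega)$ is of order $N^{-\max\{d,2\}}$, uniformly in $\omega$.
\end{theorem}

\begin{proof}
The lower bound is obtained fibre by fibre, as in Subsection \ref{sec:rho}. The first upper bound follows as there from $\|\cL_0^\omega\|\le2\bar c$. For the second, construct the process from Poisson clocks of rate $\bar c$ on the bonds, allowing a ring to leave the configuration unchanged. The set $S_s$ in the proof of Theorem \ref{thm:order} then satisfies $\mathbb E|S_s|=1+s\bar cd+o(s)$.
\end{proof}

\section{Examples}

\subsection{Kac walk}
The model of the introduction corresponds to $\ga=1/2$, with $X'=\{-1,1\}$ recording the sign of the velocity. Velocities in $\R^k$, with collisions conserving only the energy, correspond to $\ga=k/2$ and $X'=S^{k-1}$. The cone measure on the sphere $\{\sum_x|\eta_x|^r=\omega\}$, $r>0$, corresponds to $\ga=1/r$ and $X'=\{-1,1\}$. Theorem \ref{thm:general} applies to the simple averages in each of these cases. Collisions which also conserve the momentum are not covered by Assumption \ref{ass}.

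\subsection{Energy exchange model}
Let $X'$ be a single point. A simple average replaces the energies $(\eta_x,\eta_y)$ by
\[
\big(a(\eta_x+\eta_y),\ (1-a)(\eta_x+\eta_y)\big),
\]
where $a$ has the law Beta$(\ga,\ga)$. For $\ga=1$ this is the model of Kipnis, Marchioro and Presutti \cite{KMP} without reservoirs. By Theorem \ref{thm:general}, its entropy production constant is of order $N^{-2}$ for $d\le2$, and equals $d/(N^d-1)$ for $d\ge3$ and large $N$.

In the models of Grigo, Khanin and Sz\'asz \cite{GKS}, a bond collides at a rate $c(\eta_x,\eta_y)$, and $a$ is drawn from a kernel $P(\eta_x,\eta_y,da)$.

\begin{theorem}
Assume that the two-site dynamics is reversible for $\nu_{2,\omega}$ for every $\omega$. Assume also that, for some constants $0<\underline c\le\bar c<\infty$,
\[
c(\eta_1,\eta_2)\le\bar c,\qquad
c(\eta_1,\eta_2)P(\eta_1,\eta_2,da)\ge\underline c\,\frac{\Gamma(2\ga)}{\Gamma(\ga)^2}\{a(1-a)\}^{\ga-1}da .
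\]
Then $N^{\max\{d,2\}}\alpha^{loc}(N,\omega)$ is bounded away from $0$ and $\infty$, uniformly in $N\ge2$ and $\omega>0$.
\end{theorem}

\begin{proof}
By reversibility, the entropy production of $g$ is the integral of the nonnegative function $\frac12(g(\eta)-g(\eta'))(\log g(\eta)-\log g(\eta'))$ against $\nu_{2,\omega}$ and the jump kernel. It is therefore at least $\underline c$ times that of the simple average, which is at least $\Ent g$. So $\alpha_0\ge\underline c$, and Theorem \ref{thm:comparison} applies.
\end{proof}

\end{document}
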